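\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nn}{\nonumber}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\rmr}{\mathrm{r}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hatH}{\hat{H}}
\newcommand{\hatI}{\hat{I}}
\newcommand{\hatV}{\hat{V}}
\newcommand{\tilR}{\tilde{R}}

\title{A Short Proof of Tan's Achievable Error and Erasure Exponents for the
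Broadcast Channel with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan derived four achievable exponents for a two-step erasure decoder on the
discrete memoryless broadcast channel with degraded message sets. They bound
the average total and undetected error probabilities of each message at the
receiver that wants both. We prove all four bounds, for the same decoder, from
one exponential moment inequality. The inequality concerns a statistic that
does not involve the thresholds of the decoder, and each kind of error forces
this statistic to be at least the corresponding exponent. For given alphabets,
rates and input composition, one sequence of superposition codebooks serves
all channels and all admissible thresholds.
\end{abstract}

\section{Introduction}\label{sec:intro}
The study of exponents for decoders that may erase began with
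Forney~\cite{Forney68}. For a point-to-point channel, he found the rule that
best trades undetected errors against total errors, which include erasures,
and he bounded both probabilities exponentially.

Csisz\'ar and K\"orner~\cite[Thm.~10.11]{CK} obtained such bounds without
knowledge of the channel, using a test on empirical mutual informations.
Moulin~\cite{Moulin09} generalized their test. Merhav~\cite{Merhav08}
revisited Forney's rule with type-class enumerators, and Somekh-Baruch and
Merhav~\cite{SM11} determined its exact random coding exponents. Recently,
Elkayam and Feder~\cite{EF26a,EF26b} treated point-to-point erasure decoding
through the pairwise error probability.

In the broadcast channel with degraded message sets, or asymmetric broadcast
channel (ABC), one terminal wants two messages and the other wants only the
second. K\"orner and Marton~\cite{KM77} found its capacity region, which is
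achieved by superposition coding~\cite{Cover72}. Exponents without erasures
are due to K\"orner and Sgarro~\cite{KS80}, Kaspi and Merhav~\cite{KaM11}, and
Averbuch and Merhav~\cite{AM17}. Tan~\cite{Tan15} introduced the erasure
option, together with a two-step universal decoder. Cao and Tan~\cite{CT18}
later found the exact ensemble exponents of the optimal, channel-dependent
erasure decoders, by a substantially longer analysis.

This paper gives a short proof of the main theorem of~\cite{Tan15}. The
original proof estimates the error events separately, by conditioning on
joint types. We instead attach a single number $D_V+T$ to each transmission.
Here $D_V$ measures how atypical the noise is, and $T$ measures how well the
incorrect codewords fit the output. We choose a codebook for which
$2^{n(D_V+T)}$ has polynomially bounded mean (Lemma~\ref{lem:moment}). No
other probabilistic estimate is needed: the four exponents then come from
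rearranging the inequalities that define the decoder.

The decoder, the code ensemble and the division of the incorrect codewords
according to their cloud are those of~\cite{Tan15}. Our tools are also known.
Inequality~\eqref{eqn:kraft} below is the usual bound on Shtarkov's
sum~\cite{Shtarkov87}. Exponential moments of decoding metrics, as
in~\eqref{eqn:mgf}, are used by Lomnitz and Feder~\cite{LF12a,LF12b} and
in~\cite{EF26b}. Selecting a codebook by a channel-independent criterion is
the idea behind the packing lemmas of~\cite[Ch.~10]{CK} and~\cite{KS80}. What
we add is the observation that one statistic controls every error event of
both decoding steps.

\section{Preliminaries and System Model}\label{sec:prelims}
Our notation follows~\cite{CK}. Alphabets are finite, logarithms are binary
and $|a|^+:=\max\{a,0\}$. The symbols $\hatH$ and $\hatI$ denote entropy and
mutual information computed from the joint type of their arguments. A
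\emph{shell} of a sequence $\bb$ is the set of all sequences $\ba$ having a
given joint type with $\bb$. A type class is a shell of a constant sequence.
Put
\begin{equation}
N:=(n+1)^{|\calU||\calX||\calY|}.
\end{equation}
We use the elementary counting bounds of~\cite[Ch.~2]{CK}. If the pair
$(\ba,\bb)$ has length $n$ and an alphabet of at most
$|\calU||\calX||\calY|$ letters, then $\bb$ has at most $N$ shells, and the
shell $\calS$ that contains $\ba$ satisfies
\begin{equation}
N^{-1}2^{n\hatH(\ba|\bb)}\le|\calS|\le 2^{n\hatH(\ba|\bb)}.\label{eqn:shell}
\end{equation}

The broadcast channel is discrete and memoryless, with input alphabet $\calX$
and marginals $W_\calY:\calX\to\calY$ and $W_\calZ:\calX\to\calZ$. For rates
$R_1,R_2\ge0$, the message pair $m=(m_1,m_2)$ is uniform on
$\calM:=\calM_1\times\calM_2$, where $|\calM_j|=\lceil2^{nR_j}\rceil$. A
\emph{superposition codebook of composition} $P$ consists of cloud centers
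$\bu(m_2)\in\calU^n$ and satellites $\bx(m)\in\calX^n$ such that every pair
$(\bu(m_2),\bx(m))$ has joint type $P$. The encoder sends $\bx(m)$.

For each $j\in\{1,2\}$, terminal $\calY$ outputs either an element of
$\calM_j$ or an erasure. Let $e_j$ be the probability that this output is not
$m_j$. Let $\hat e_j$ be the probability that it is neither $m_j$ nor an
erasure. Both are averaged over $m$. As in~\cite{Tan15}, the theorem concerns
these four probabilities. Terminal $\calZ$, which wants only $m_2$, is
discussed in Sec.~\ref{sec:comments}.

\section{Decoding Strategy}\label{sec:strategy}
Both steps of Tan's decoder apply the test of~\cite[Thm.~10.11]{CK}. The test
takes a finite set of candidates $k$ with scores $S(k)$, and parameters
$(R,\tilR,\lambda)$ with $\tilR\ge R$ and $\lambda\ge1$. Candidate $k$
\emph{passes} if
\begin{equation}
S(k)\ge\tilR+\lambda|S(l)-R|^+\quad\text{for all }l\ne k.\label{eqn:test}
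\end{equation}
If exactly one candidate passes, the test outputs it. Otherwise the test
abstains.

The thresholds of the decoder are $\tilR_1\ge R_1$, $\tilR_2\ge R_2$ and
$\lambda_{12},\lambda_2\ge1$. Write $R_{12}:=R_1+R_2$ and
$\tilR_{12}:=\tilR_1+\tilR_2$. On receiving $\by$, terminal $\calY$ proceeds
as follows.

Step 1: Run the \emph{pair test}, which has candidates $m'\in\calM$,
parameters $(R_{12},\tilR_{12},\lambda_{12})$ and scores
\begin{equation}
S(m'):=\hatI\big(\bu(m_2'),\bx(m')\wedge\by\big).
\end{equation}
If it outputs a pair, declare that pair and stop.

Step 2: Erase message 1. Run the \emph{cloud test}, which has candidates
$m_2'\in\calM_2$, parameters $(R_2,\tilR_2,\lambda_2)$ and scores
\begin{equation}
S(m_2'):=\hatI\big(\bu(m_2')\wedge\by\big).
\end{equation}
Declare its output as message 2, or erase message 2 if it abstains.

\section{Main Result and Interpretation}\label{sec:main}
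\subsection{Preliminary Definitions}
Let $P_{UX}$ be a distribution on $\calU\times\calX$. Set
$W(y|u,x):=W_\calY(y|x)$ and
$W_{Y|U}(y|u):=\sum_xP_{X|U}(x|u)W_\calY(y|x)$. For channels
$V:\calU\times\calX\to\calY$ and $\hatV:\calU\to\calY$, abbreviate
\begin{equation}
D_V:=D(V\|W|P_{UX}),\quad D_{\hatV}:=D(\hatV\|W_{Y|U}|P_U).
\end{equation}
With mutual informations computed from $P_{UX}\times V$ or $P_U\times\hatV$,
let
\begin{align}
J_V(r_1,r_2)&:=|I_V(UX\wedge Y)-r_1-r_2|^+,\\
J_V(r)&:=|I_V(U\wedge Y)-r|^+,
\end{align}
and define $J_{\hatV}(r)$ in the same way as $J_V(r)$. The marginal, joint
and penalized exponents of~\cite{Tan15} are
\begin{align}
E_{\rmr,\lambda}(r)&:=\min_{\hatV}\big[D_{\hatV}+\lambda J_{\hatV}(r)\big],
\label{eqn:Emar}\\
E_{\rmr,\lambda}(r_1,r_2)&:=\min_V\big[D_V+\lambda J_V(r_1,r_2)\big],\\
E^-_{\rmr,\lambda}(r_1,r_2,r)&:=\min_V\big[D_V+\lambda J_V(r_1,r_2)-J_V(r)\big].
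\label{eqn:Epen}
\end{align}
With $\Delta_{12}:=\tilR_{12}-R_{12}$ and $\Delta_2:=\tilR_2-R_2$, the four
exponents to be achieved are
\begin{align}
E_1&:=E^-_{\rmr,1/\lambda_{12}}(\tilR_1,\tilR_2,R_2),\\
\hat E_1&:=E^-_{\rmr,\lambda_{12}}(R_1,R_2,R_2)+\Delta_{12},\\
E_2&:=\min\big\{E_{\rmr,\lambda_{12}}(R_1,R_2)+\Delta_{12},\nn\\*
&\qquad\qquad\max\{E_1,\,E_{\rmr,1/\lambda_2}(\tilR_2)\}\big\},\\
\hat E_2&:=\min\big\{E_{\rmr,\lambda_{12}}(R_1,R_2)+\Delta_{12},\nn\\*
&\qquad\qquad\max\{E_1,\,E_{\rmr,\lambda_2}(R_2)+\Delta_2\}\big\}.
\end{align}

\subsection{Main Result}
The four inequalities below are those of~\cite[Thm.~1]{Tan15}.

\begin{theorem}\label{thm:main}
Fix finite alphabets $\calU,\calX,\calY$, rates $R_1,R_2\ge0$ and a
distribution $P_{UX}$. There is a sequence of superposition codebooks, with
compositions tending to $P_{UX}$, that has the following property. For every
channel $W_\calY$ and all $\tilR_1\ge R_1$, $\tilR_2\ge R_2$ and
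$\lambda_{12},\lambda_2\ge1$, the decoder of Sec.~\ref{sec:strategy}
satisfies, for $j=1,2$,
\begin{align}
\liminf_{n\to\infty}\frac1n\log\frac1{e_j}&\ge E_j,\label{eqn:total}\\
\liminf_{n\to\infty}\frac1n\log\frac1{\hat e_j}&\ge\hat E_j.\label{eqn:undet}
\end{align}
\end{theorem}

\subsection{Interpretation and Comments}\label{sec:comments}
First, the statement in~\cite{Tan15} quantifies over $P_{UX}$ and the
thresholds after the code. Its proof, like ours, builds the codebook from
$P_{UX}$ and the decoder from the thresholds, so we read it in that sense.
One decoder cannot serve all thresholds. Indeed, take a binary symmetric
channel with crossover probability $p\in(0,\frac12)$, constant $U$, uniform
$X$, $R_2=0$ and $R_1>0$ below capacity. The choice $\Delta_{12}=0$ in
\eqref{eqn:total} forces $e_1\to0$, so for large $n$ some output is not
erased. Then $\hat e_1\ge p^n/2$, which contradicts \eqref{eqn:undet} once
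$\Delta_{12}>\log(1/p)$. Theorem~\ref{thm:main} shows that one
\emph{codebook} does serve all thresholds, and all channels as well.

Second, the proof in~\cite{Tan15} makes tail estimates for two classes of
incorrect codewords to bound $\hat e_1$, and for three classes to bound
$e_1$. For $e_1$ it also splits the joint types at $\tilR_{12}$, applies
Sanov's theorem to one part, and compares the resulting sphere packing
exponent with the other part by weak duality. Analogous calculations are
then invoked for message 2. Lemma~\ref{lem:moment} replaces all of these
estimates, and it yields a deterministic codebook directly. In particular,
Step 2 needs no estimate of its own, because data processing reduces it to
quantities already controlled for Step 1.

Finally, terminal $\calZ$ is covered by the same argument. Regard $\calY$ and
$\calZ$ as subsets of one output alphabet; unused letters do not change any
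exponent. Since the codebook does not depend on the channel,
\eqref{eqn:Ghat} and \eqref{eqn:G} below also apply to $W_\calZ$. Hence the
cloud test at $\calZ$ achieves the total exponent
$E_{\rmr,1/\lambda_2}(\tilR_2)$ and the undetected exponent
$E_{\rmr,\lambda_2}(R_2)+\Delta_2$, both computed for $W_\calZ$.

\section{Proof of Main Result}\label{sec:proof}
Choose types $P_n\to P_{UX}$, where $P_n$ has denominator $n$. Until
Sec.~\ref{sec:limit}, $n$ is fixed and the quantities of Sec.~\ref{sec:main}
are evaluated at $P_n$.

Suppose that $m$ is sent and $\by$ is received. Write $\bu:=\bu(m_2)$ and
$\bx:=\bx(m)$. Let $V$ and $\hatV$ be the conditional types of $\by$ given
$(\bu,\bx)$ and given $\bu$. Define $T=T(m,\by)\ge0$ by
\begin{align}
2^{nT}:=1&+\sum_{m':\,m_2'\ne m_2}2^{n[S(m')-R_{12}]}\nn\\*
&+\sum_{m_1'\ne m_1}2^{n[\hatI(\bx(m_1',m_2)\wedge\by|\bu)-R_1]}.
\label{eqn:T}
\end{align}
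The first sum runs over the other clouds, and the second over the rest of the
transmitted cloud.

\subsection{Choice of the Codebook}
\begin{lemma}\label{lem:moment}
There is a superposition codebook of composition $P_n$ such that, for every
channel $W_\calY$,
\begin{equation}
\bbE\big[2^{n(D_V+T)}\big]\le4N^3,\label{eqn:moment}
\end{equation}
where the mean is over the message pair and the channel output.
\end{lemma}

\begin{IEEEproof}
By \eqref{eqn:shell}, each shell of $\bb$ contributes at most $1$ to the
following sum, so
\begin{equation}
\sum_{\ba}2^{-n\hatH(\ba|\bb)}\le N.\label{eqn:kraft}
\end{equation}
Let $\mathbf{A}$ be uniform on a shell $\calS$ of a sequence $\bc$, and let
$h$ be the value of $\hatH(\cdot|\bc)$ on $\calS$. For every fixed $\by$,
\eqref{eqn:shell} and \eqref{eqn:kraft} give
\begin{equation}
\bbE\,2^{n\hatI(\mathbf{A}\wedge\by|\bc)}
=\frac{2^{nh}}{|\calS|}\sum_{\ba\in\calS}2^{-n\hatH(\ba|\bc,\by)}\le N^2.
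\label{eqn:mgf}
\end{equation}

Since $W_\calY^n(\by|\bx)=2^{-n[D_V+\hatH(\by|\bu,\bx)]}$, the left side of
\eqref{eqn:moment} is at most
\begin{equation}
K:=\frac1{|\calM|}\sum_m\sum_{\by}2^{-n\hatH(\by|\bu,\bx)}\,2^{nT(m,\by)},
\end{equation}
which does not involve the channel.

Now draw the cloud centers independently and uniformly from their type
class. Given the centers, draw the satellites independently and uniformly
from the shells prescribed by $P_n$. Fix $m$ and $\by$, and condition on
$(\bu,\bx)$. Each pair $(\bu(m_2'),\bx(m'))$ with $m_2'\ne m_2$ is then
uniform on the type class of $P_n$, and each $\bx(m_1',m_2)$ with
$m_1'\ne m_1$ is uniform on a shell of $\bu$. So \eqref{eqn:mgf} applies to
both sums in \eqref{eqn:T}, with $\bc$ constant in the first and $\bc=\bu$ in
the second. These sums have at most $2\cdot2^{nR_{12}}$ and $2^{nR_1}$ terms,
so the conditional mean of $2^{nT}$ is at most $1+3N^2\le4N^2$. Summing over
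$\by$ with \eqref{eqn:kraft} shows that the mean of $K$ is at most $4N^3$.
Some codebook therefore has $K\le4N^3$.
\end{IEEEproof}

Fix this codebook. By Markov's inequality, for every real $E$,
\begin{equation}
\Pr(D_V+T\ge E)\le4N^3\,2^{-nE}.\label{eqn:markov}
\end{equation}
It remains to check, for each individual $(m,\by)$, that each kind of error
makes $D_V+T$ at least as large as its exponent.

\subsection{Deterministic Bounds on the Scores}
Call every candidate other than the transmitted one a \emph{rival}. The
transmitted candidates have scores $I_V(UX\wedge Y)$ and
$I_{\hatV}(U\wedge Y)$, while the rivals satisfy
\begin{align}
S(m')&\le R_{12}+T&&\text{if }m_2'\ne m_2,\label{eqn:other}\\
S(m')&\le R_{12}+T+J_V(R_2)&&\text{if }m'\ne m,\label{eqn:any}\\
S(m_2')&\le R_2+T&&\text{if }m_2'\ne m_2.\label{eqn:cloud}
\end{align}
Inequality \eqref{eqn:other} is immediate from \eqref{eqn:T}, and it gives
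\eqref{eqn:any} when $m_2'\ne m_2$. When $m_2'=m_2$, the chain rule and
\eqref{eqn:T} give
\begin{align*}
S(m')&=\hatI(\bu\wedge\by)+\hatI(\bx(m')\wedge\by|\bu)\\
&\le R_2+J_V(R_2)+R_1+T.
\end{align*}
For \eqref{eqn:cloud}, note that cloud $m_2'$ contains at least $2^{nR_1}$
pairs $m'$, each with $S(m')\ge S(m_2')$. Their terms in \eqref{eqn:T} add up
to at least $2^{n[S(m_2')-R_2]}$.

\begin{lemma}\label{lem:test}
In the test \eqref{eqn:test}, let the transmitted candidate have score $s$,
and let $t\ge0$.
\begin{enumerate}
\item[(a)] If a rival with score at most $R+t$ passes, then
$t\ge\lambda|s-R|^++\tilR-R$.
\item[(b)] If all rivals have score at most $R+t$ and the test does not
output the transmitted candidate, then $t\ge\lambda^{-1}|s-\tilR|^+$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is \eqref{eqn:test} with $l$ the transmitted candidate. In (b),
either the transmitted candidate does not pass, so that $s<\tilR+\lambda t$,
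or a rival passes, so that $t\ge\lambda|s-R|^+$ by (a). Both inequalities
imply the claim, because $t\ge0$, $\lambda\ge1$ and $\tilR\ge R$.
\end{IEEEproof}

\subsection{Error Probabilities for Message 1 at Terminal $\calY$}
By \eqref{eqn:any}, Lemma~\ref{lem:test} applies to the pair test with
$t=T+J_V(R_2)$. An undetected error for message 1 requires a rival pair to
pass. In that case part (a) and the definition \eqref{eqn:Epen} give
\begin{align}
D_V+T&\ge D_V+\lambda_{12}J_V(R_1,R_2)-J_V(R_2)+\Delta_{12}\nn\\*
&\ge\hat E_1.
\end{align}
Any error for message 1 implies the event $\calF$ that the pair test does not
output $m$. On $\calF$, part (b) gives
\begin{equation}
D_V+T\ge D_V+\lambda_{12}^{-1}J_V(\tilR_1,\tilR_2)-J_V(R_2)\ge E_1.
\label{eqn:F}
\end{equation}

\subsection{Error Probabilities for Message 2 at Terminal $\calY$}
Let $\calE$ be the event that the pair test outputs a pair from a wrong
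cloud. Let $\hat\calG$ be the event that the cloud test outputs a rival, and
$\calG$ the event that it does not output $m_2$. For these definitions, the
cloud test is run whatever the outcome of Step 1.

Apply Lemma~\ref{lem:test} with $t=T$, using \eqref{eqn:other} and part (a)
on $\calE$, \eqref{eqn:cloud} and part (a) on $\hat\calG$, and
\eqref{eqn:cloud} and part (b) on $\calG$. Discarding $X$ cannot increase
divergence, so $D_V\ge D_{\hatV}$. Therefore
\begin{align}
D_V+T&\ge E_{\rmr,\lambda_{12}}(R_1,R_2)+\Delta_{12}&&\text{on }\calE,
\label{eqn:E}\\
D_V+T&\ge E_{\rmr,\lambda_2}(R_2)+\Delta_2&&\text{on }\hat\calG,
\label{eqn:Ghat}\\
D_V+T&\ge E_{\rmr,1/\lambda_2}(\tilR_2)&&\text{on }\calG.\label{eqn:G}
\end{align}
Step 2 is reached only on $\calF$. So an undetected error for message 2
implies $\calE\cup(\calF\cap\hat\calG)$, and any error for message 2 implies
$\calE\cup(\calF\cap\calG)$. On an intersection of two events the larger
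lower bound holds, and on a union the smaller one holds. By
\eqref{eqn:F}--\eqref{eqn:G}, we get $D_V+T\ge\hat E_2$ in the first case and
$D_V+T\ge E_2$ in the second.

\subsection{Passage to the Limit}\label{sec:limit}
By \eqref{eqn:markov}, we have shown for every $n$ and $j=1,2$ that
\begin{equation}
e_j\le4N^3\,2^{-nE_j},\qquad\hat e_j\le4N^3\,2^{-n\hat E_j},
\label{eqn:finite}
\end{equation}
with the exponents evaluated at $P_n$.

Each objective in \eqref{eqn:Emar}--\eqref{eqn:Epen} is lower semicontinuous
jointly in $P_{UX}$ and the minimizing variable. Indeed, the $J$ terms are
continuous, and the remaining term is a divergence between two distributions
that vary continuously. (For $D_{\hatV}$ these are $P_U(u)\hatV(y|u)$ and
$\sum_xP_{UX}(u,x)W_\calY(y|x)$.) The minima are over compact sets, so they
are lower semicontinuous in $P_{UX}$, and hence so are $E_j$ and $\hat E_j$.
Since $P_n\to P_{UX}$ and $N$ is polynomial in $n$, \eqref{eqn:finite} implies
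\eqref{eqn:total} and \eqref{eqn:undet}.\hfill\IEEEQED

\end{document}
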